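# Dimension-free condition numbers up to the critical mesh norm for sampling of trigonometric polynomials with frequencies in a box

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trigonometric polynomial of degree at most $M$ in each of $d$ variables is determined by its values on a set of knots if the mesh norm $\delta$ of the knots satisfies $2dM\delta<1$, and the constant $1$ cannot be increased. We prove that if $2dM\delta\le 1-\varepsilon$, then the sampling matrix with Voronoi weights has a condition number bounded by an explicit function of $\varepsilon$ alone. Bounds independent of the dimension were known for $2dM\delta<(2/\pi)\log 2\approx 0.44$, while the known bounds closer to the critical value grow at least exponentially with $d$. The result extends to $L^q$ norms with $2\le q<\infty$, to frequencies in a box or on a sphere centered at the origin, and to square integrable functions with spectrum in such a box. For frequencies in a ball we reach $1/\sqrt2$ times the critical covering radius. The proof slides Gaussians onto the modulus of the polynomial and shows that the contact points carry a fixed share of its norm.

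**Key words.** condition number, nonuniform sampling, multivariate trigonometric polynomial, Voronoi weights, Beurling's sampling theorem, dimension-free estimate

**AMS subject classifications.** 65F35, 94A20, 42B05, 41A17

## 1. The general setting

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\Gamma\subset\mathbb Z^d$ be a finite set, and suppose that the trigonometric polynomial
$$p(x)=\sum_{k\in\Gamma}p_ke^{2\pi ik\cdot x}$$
is to be recovered from its values at knots $x_1,\dots,x_r\in\mathbb T^d$. We identify $p$ with its coefficient vector, whose $\ell^2$ norm $\|p\|$ is the norm of $p$ in $L^2(\mathbb T^d)$. The Euclidean norm on $\mathbb R^d$ and $\mathbb C^d$ is denoted by $|\cdot|$.

Divide $\mathbb T^d$ into disjoint measurable cells $\Omega_1,\dots,\Omega_r$ and let $w_j$ be the volume of $\Omega_j$. We say that the cells have *radius at most* $\varrho$ if, for each $j$, all points of $\Omega_j$ are within Euclidean distance $\varrho$ of $x_j$. Put
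$$U=\big(e^{2\pi ik\cdot x_j}\big)_{1\le j\le r,\ k\in\Gamma},\qquad W=\operatorname{diag}(w_1,\dots,w_r).$$
Our concern is the condition number $\kappa(\sqrt WU)$, the quotient of the maximum and the minimum of $\|\sqrt WUp\|$ on the unit sphere.

The main case is $\Gamma=\Pi_M^d:=\{-M,\dots,M\}^d$, in which the largest angular frequency is $\sigma=2\pi M\sqrt d$. The *mesh norm* $\delta$ is twice the largest distance, in the maximum norm, from a point of $\mathbb T^d$ to the set of knots. Voronoi cells, formed in either the maximum norm or the Euclidean norm and with ties broken measurably, have radius at most $\varrho=\sqrt d\,\delta/2$. For this value,
$$\sigma\varrho=\pi dM\delta. \tag{1.1}$$

The largest singular value of $\sqrt WU$ is easy to estimate, but the smallest is not. Böttcher and Potts [6] avoided the latter by drawing both $p$ and its perturbation at random. For fixed $d$ and $\delta=O(1/M)$, they concluded that relative errors are amplified only with small probability as $M\to\infty$. We ask for which mesh norms the worst case is itself harmless, uniformly in $M$ and $d$.

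For $d=1$, Gröchenig [9] obtained explicit bounds in the whole range $\sigma\varrho<\pi/2$. His estimates in several variables rest on Taylor expansion; see also [3]. In the refined form due to Adcock, Gataric, and Hansen [1, Theorem 1.2], that method gives
$$\kappa(\sqrt WU)\le\frac{e^{\sigma\varrho}}{2-e^{\sigma\varrho}}\qquad\text{if}\quad\sigma\varrho<\log2 . \tag{1.2}$$
(They work on $\mathbb R^d$, and the proof on the torus is the same.) On the other hand, Beurling's theorem [4], in the form proved by Olevskii and Ulanovskii [10], says that
$$\|p\|_\infty\le\frac{1}{\cos\sigma\varrho}\,\max_j|p(x_j)|\qquad\text{if}\quad\sigma\varrho<\frac\pi2 . \tag{1.3}$$
Weighted $L^2$ inequalities in this larger range were established without constants in [1, Theorem 1.1], and with constants by Adcock, Gataric, and Romero [2, Section 5.4]. The lower bounds of [2] contain the $d$th power of the distance to the critical value. Thus the known estimates are either independent of the dimension or valid up to $\pi/2$. The following one is both.

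**THEOREM 1.1.** *Let $\Gamma=\Pi_M^d$, $\sigma=2\pi M\sqrt d$, and $0<\varepsilon<1$. If the cells have radius at most $\varrho$ and $\sigma\varrho\le(1-\varepsilon)\pi/2$, then*
$$\kappa(\sqrt WU)\le\frac{2500}{\varepsilon}\left(1+\frac{400}{d\varepsilon^2}\right)^{d/2}\le\frac{2500}{\varepsilon}\,e^{200/\varepsilon^2}.$$
*In particular, this holds for Voronoi weights whenever $2dM\delta\le1-\varepsilon$.*

No separation of the knots is required. Section 8 shows that the condition $2dM\delta\le1$ implies no bound at all, whatever the weights. Hence the critical mesh norm for conditioning that is uniform in the dimension is the same as the critical mesh norm for unique solvability.

The proof of (1.3) in [10] restricts $p$ to a line through a point where $|p|$ is maximal. In high dimensions such points say little about $\|p\|$. For example, if $p$ is the product of the $d$ functions $\cos 2\pi Mx^{(\ell)}$ of the coordinates $x^{(\ell)}$, then $\|p\|_\infty=1$, but
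$$\int_{|p|\ge c}|p|^2\le c^{-2}\int|p|^4=c^{-2}(3/4)^d\|p\|^2 .$$
We therefore use, in place of maxima, the points where a Gaussian of fixed width touches $|p|$ from above. Sections 2 to 4 show that a cosine estimate survives at enough of these points to account for a fixed share of the norm. The device of measuring a contact set through a Jacobian is borrowed from the Alexandrov–Bakelman–Pucci method for elliptic equations, as used by Cabré [7] and Savin [11].

## 2. The Gaussian envelope

Let $\sigma>0$. We call $\Gamma$ *$\sigma$-admissible* in either of the following two cases.

**(B)** There are real numbers $M_1,\dots,M_d>0$ such that $\sigma=2\pi(M_1^2+\dots+M_d^2)^{1/2}$ and $|k_\ell|\le M_\ell$ for all $k\in\Gamma$ and all $\ell$.

**(S)** We have $2\pi|k|=\sigma$ for all $k\in\Gamma$.

It is convenient to pass to
$$f(x)=p(x/\sigma)=\sum_\xi c_\xi e^{i\xi\cdot x}.$$
In case (B) the frequencies of $f$ satisfy $|\xi_\ell|\le\sigma_\ell$ with $\sigma_1^2+\dots+\sigma_d^2=1$, and in case (S) they satisfy $|\xi|=1$. When dealing with $f$, we use the word periodic for $\sigma\mathbb Z^d$-periodic, and we take integrals and norms over $\mathbb R^d/\sigma\mathbb Z^d$ with normalized measure.

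For $\tau>0$, define $S_\tau f\ge0$ by
$$
\begin{aligned}
(S_\tau f)^2(y)&=\sum_{m=0}^\infty\frac{\tau^m}{m!}\sum_{\ell_1,\dots,\ell_m=1}^d|\partial_{\ell_1}\cdots\partial_{\ell_m}f(y)|^2\\
&=\sum_{\xi,\xi'}c_\xi\overline{c_{\xi'}}\,e^{\tau\xi\cdot\xi'}e^{i(\xi-\xi')\cdot y}.
\end{aligned}\tag{2.1}
$$
As in [1], Taylor's formula and the Cauchy–Schwarz inequality give
$$|f(y+z)|\le e^{|z|^2/(2\tau)}\,S_\tau f(y)\qquad(y\in\mathbb R^d,\ z\in\mathbb C^d). \tag{2.2}$$

Fix $q\in[2,\infty)$ and $t>0$. For a continuous periodic function $g$, put
$$g^*(x)=\max_{y\in\mathbb R^d}|g(y)|\,e^{-|x-y|^2/(2t)},\qquad[g]=\|g^*\|_q .$$
The envelope $g^*$ is periodic, Lipschitz continuous, and not smaller than $|g|$. The map $g\mapsto g^*$ is sublinear, is monotone in $|g|$, and commutes with translations. Hence $[\,\cdot\,]$ is a translation invariant norm. We also allow $t=0$, with the convention that then $g^*=|g|$.

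**LEMMA 2.1.** *If $\Gamma$ is $\sigma$-admissible, then for all $t\ge0$, $\tau>0$, and $q\in[2,\infty)$,*
$$[S_\tau f]\le e^{\tau/2}[f],\qquad[\Delta f]\le[f],$$
*where $\Delta$ is the Laplacian.*

*Proof.* Consider case (B). By the interpolation formula of M. Riesz [12, Chapter X, §3], the derivative of a $2\pi$-periodic trigonometric polynomial of degree at most $N$ is a finite linear combination of its translates, with coefficients whose moduli add up to $N$ and which do not depend on the polynomial. Applied in the $\ell$th variable, this yields $[\partial_\ell f]\le\sigma_\ell[f]$. By iteration,
$$[\partial_{\ell_1}\cdots\partial_{\ell_m}f]\le\sigma_{\ell_1}\cdots\sigma_{\ell_m}[f].$$
In particular, $[\Delta f]\le\sum_\ell\sigma_\ell^2[f]=[f]$. The maximum of a sum is at most the sum of the maxima, so
$$\big((S_\tau f)^*\big)^2\le\sum_m\frac{\tau^m}{m!}\sum_{\ell_1,\dots,\ell_m}\big((\partial_{\ell_1}\cdots\partial_{\ell_m}f)^*\big)^2 .$$
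The triangle inequality in $L^{q/2}$ now gives
$$[S_\tau f]^2\le\sum_m\frac{\tau^m}{m!}(\sigma_1^2+\dots+\sigma_d^2)^m[f]^2=e^\tau[f]^2 .$$

In case (S) we have $\Delta f=-f$ and $\xi\cdot\xi'=1-|\xi-\xi'|^2/2$. Let $\gamma_\tau$ be the centered Gaussian probability measure with covariance $\tau I$. Then (2.1) becomes
$$(S_\tau f)^2(y)=e^\tau\int_{\mathbb R^d}|f(y+h)|^2\,d\gamma_\tau(h).$$
It follows that $((S_\tau f)^*(x))^2\le e^\tau\int f^*(x+h)^2\,d\gamma_\tau(h)$, and Minkowski's inequality in $L^{q/2}$ completes the proof. $\square$

To measure growth in imaginary directions, let
$$N_Vf(y)=\max\{|f(y+ih)|:\ h\in\mathbb R^d,\ |h|\le V\}.$$
By (2.2) and (2.1), $N_Vf\le e^{V/2}S_Vf$ and $|\nabla f|\le S_1f$. Thus, for admissible $\Gamma$,
$$[N_Vf]\le e^V[f],\qquad[\,|\nabla f|\,]\le\sqrt e\,[f],\qquad[\Delta f]\le[f]. \tag{2.3}$$
It will be essential that these constants depend neither on $d$ nor on $t$.

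## 3. Functions in a strip

After multiplication by a Gaussian, $f$ is no longer of exponential type. We therefore need a form of the Bernstein–Szegő inequality that uses only a bound in a strip. The proof follows the classical route through an interpolation formula (see [5, Chapter 11]), but retains the remainder term.

**LEMMA 3.1.** *Let $g$ be an entire function such that $g(0)=1$, $|g|\le1$ on $\mathbb R$, and $|g(z)|\le B$ for $|\operatorname{Im}z|\le V$, where $V>0$. Let $\nu>0$ and put*
$$\omega=\nu+\frac{B}{V\sinh\nu V}.$$
*Then $\operatorname{Re}g(s)\ge\cos\omega s$ for all real $s$ with $\omega|s|\le\pi$.*

*Proof.* Replacing $g(z)$ by $g(z/\nu)$ and $V$ by $\nu V$, we may assume that $\nu=1$. Replacing $g(z)$ by $(g(z)+\overline{g(\bar z)})/2$, we may assume that $g$ is real on $\mathbb R$. Put $\eta=B/(V\sinh V)$, so that $\omega=1+\eta$.

Fix $s\in\mathbb R$ and $\theta\in\mathbb R\setminus\pi\mathbb Z$, and integrate
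$$\frac1{2\pi i}\,\frac{g(s+z)}{z^2\sin(\theta-z)}$$
around the rectangle with sides on the lines $\operatorname{Im}z=\pm V$ and $\operatorname{Re}z=\theta\pm(m+\frac12)\pi$, where $m\in\mathbb N$. On the vertical sides the sine has modulus at least $1$, so their contribution tends to zero as $m\to\infty$. On the horizontal sides it has modulus at least $\sinh V$, so their contribution has modulus at most
$$\frac{2}{2\pi}\,\frac{B}{\sinh V}\int_{\mathbb R}\frac{dx}{x^2+V^2}=\eta .$$
Collecting the residues at $0$ and at the points $\theta+k\pi$, we obtain
$$\left|\frac{g(s)\cos\theta+g'(s)\sin\theta}{\sin^2\theta}-\sum_{k\in\mathbb Z}(-1)^k\frac{g(s+\theta+k\pi)}{(\theta+k\pi)^2}\right|\le\eta .$$
Since $\sum_k(\theta+k\pi)^{-2}=1/\sin^2\theta$, this implies
$$g(s)\cos\theta+g'(s)\sin\theta\le1+\eta\sin^2\theta\le(\cos^2\theta+\omega^2\sin^2\theta)^{1/2}.$$
By continuity and homogeneity, $\alpha g(s)+\beta g'(s)\le(\alpha^2+\omega^2\beta^2)^{1/2}$ for all real $\alpha,\beta$. The choice $\alpha=g(s)$, $\beta=g'(s)/\omega^2$ gives
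$$g(s)^2+g'(s)^2/\omega^2\le1 .$$
Thus the continuous function $\arccos g$ vanishes at $0$, and its derivative has modulus at most $\omega$ wherever its value lies in $(0,\pi)$. Therefore $\arccos g(s)\le\omega|s|$. $\square$

## 4. Contact points

We first work with unspecified constants in place of those in (2.3), because another choice will be needed in Section 7.

**LEMMA 4.1.** *Let $q\in[2,\infty)$ and $t,V,\nu>0$. Suppose that the trigonometric polynomial $f\ne0$ satisfies*
$$[N_Vf]\le B_0[f],\qquad[\,|\nabla f|\,]\le B_1[f],\qquad[\Delta f]\le B_2[f]$$
*with positive constants $B_0,B_1,B_2$, and put*
$$\omega=\nu+\frac{2B_0\,e^{V^2/(2t)}}{V\sinh\nu V}.$$
*Then there is a closed periodic set $E$, on which $f$ has no zeros, such that*
$$\int_E|f|^q\ge\frac14\left(1+\frac{2B_2t}{d}\right)^{-d}\|f\|_q^q \tag{4.1}$$
*and*
$$|f(y+h)|\ge e^{-2B_1|h|}\cos(\omega|h|)\,|f(y)|\qquad(y\in E,\ h\in\mathbb R^d,\ \omega|h|\le\pi/2). \tag{4.2}$$

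*Proof.* Let $G$ be the closed periodic set of all $x$ at which
$$(N_Vf)^*\le2B_0f^*,\qquad|\nabla f|^*\le2B_1f^*,\qquad(\Delta f)^*\le2B_2f^* .$$
The integral of $(f^*)^q$ over the set where the first inequality fails is at most $(2B_0)^{-q}[N_Vf]^q\le[f]^q/4$. The same bound holds for the other two inequalities. Hence
$$\int_G(f^*)^q\ge\frac14[f]^q\ge\frac14\|f\|_q^q . \tag{4.3}$$

Let $E$ be the set of all $y\in\mathbb R^d$ for which there is an $x\in G$ with
$$f^*(x)=|f(y)|\,e^{-|x-y|^2/(2t)}. \tag{4.4}$$
Take such a pair $x,y$. Since $|f(y)|\ge\min f^*>0$, the function $u=\log|f|$ is smooth near $y$. The function $u-|x-\cdot\,|^2/(2t)$ has a maximum at $y$. With $a=\nabla u(y)$, the conditions of first and second order read
$$x=y-ta,\qquad I-t\nabla^2u(y)\ge0, \tag{4.5}$$
where $\nabla^2u$ is the Hessian matrix.

Define $\Phi(y)=y-t\nabla u(y)$ on the open set where $f\ne0$. This map is smooth and commutes with translations by periods, so it can be regarded as a map into the torus. The maximum defining $f^*(x)$ is attained for every $x$, and therefore $\Phi(E)=G$. The set $E$ is periodic. It is closed, because it consists of the points $y$ such that $|f(y)|\ge\min f^*$, $\Phi(y)\in G$, and (4.4) holds with $x=\Phi(y)$.

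Fix $y\in E$ and $x=\Phi(y)$. By (4.5), $|y+h-x|^2-|y-x|^2=2t\,a\cdot h+|h|^2$. Together with (4.4), this shows that every continuous periodic function $\psi$ with $\psi^*(x)\le Cf^*(x)$ satisfies
$$|\psi(y+h)|\le C\,|f(y)|\,e^{a\cdot h+|h|^2/(2t)}\qquad(h\in\mathbb R^d). \tag{4.6}$$
We have $a=\operatorname{Re}(\nabla f(y)/f(y))$. Since $x\in G$, inequality (4.6) with $h=0$ gives
$$|a|\le2B_1,\qquad|\Delta f(y)|\le2B_2|f(y)|. \tag{4.7}$$

We now prove (4.1). At the point $y$,
$$-\Delta u=\operatorname{Re}\left(\sum_{\ell=1}^d\Big(\frac{\partial_\ell f}{f}\Big)^2-\frac{\Delta f}{f}\right)\le|a|^2+2B_2 .$$
By (4.5), the matrix $\Phi'(y)=I-t\nabla^2u(y)$ is positive semidefinite. The inequality between the geometric and arithmetic means of its eigenvalues yields
$$0\le\det\Phi'(y)\le\left(1+\frac{2B_2t+t|a|^2}{d}\right)^d\le\left(1+\frac{2B_2t}{d}\right)^de^{t|a|^2}.$$
The last factor is cancelled by the Gaussian: since $q\ge2$, (4.4) and (4.5) give
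$$f^*(\Phi(y))^q=|f(y)|^qe^{-qt|a|^2/2}\le|f(y)|^qe^{-t|a|^2}.$$
As every point of $G$ has a preimage in $E$, the area formula [8, Section 3.3] shows that
$$\int_G(f^*)^q\le\int_Ef^*(\Phi(y))^q\det\Phi'(y)\,dy\le\left(1+\frac{2B_2t}{d}\right)^d\int_E|f|^q .$$
In view of (4.3), this is (4.1).

To prove (4.2), take a unit vector $n\in\mathbb R^d$ and consider the entire function
$$g(z)=\frac{f(y+zn)}{f(y)}\exp\Big(-(a\cdot n)z-\frac{z^2}{2t}\Big).$$
Clearly $g(0)=1$, and (4.6) with $\psi=f$ and $C=1$ shows that $|g|\le1$ on $\mathbb R$. Let $z=s+iv$ with $|v|\le V$. From (4.6) with $\psi=N_Vf$ we get
$$|f(y+zn)|\le N_Vf(y+sn)\le2B_0|f(y)|\,e^{(a\cdot n)s+s^2/(2t)},$$
and hence $|g(z)|\le2B_0e^{V^2/(2t)}$. Lemma 3.1 now gives $|g(s)|\ge\cos\omega s$ for $0\le\omega s\le\pi/2$. By (4.7),
$$|f(y+sn)|=|f(y)|\,|g(s)|\,e^{(a\cdot n)s+s^2/(2t)}\ge|f(y)|\,e^{-2B_1s}\cos\omega s .\qquad\square$$

For $0<\varepsilon<1$, put
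$$J=J(d,\varepsilon)=\left(1+\frac{400}{d\varepsilon^2}\right)^d\le e^{400/\varepsilon^2}.$$
The next theorem does not refer to any knots. It says that a fixed share of the norm of $p$ sits at the centers of balls of almost critical radius on which $|p|$ drops by at most a fixed factor.

**THEOREM 4.2.** *Let $\Gamma$ be $\sigma$-admissible, $2\le q<\infty$, and $0<\varepsilon<1$. For each $p\ne0$ with frequencies in $\Gamma$ there is a compact set $E\subset\mathbb T^d$ such that*
$$\int_E|p|^q\ge\frac1{4J}\|p\|_q^q$$
*and*
$$|p(y+h)|\ge\frac{\varepsilon}{252}\,|p(y)|>0\qquad\text{whenever}\quad y\in E,\quad\sigma|h|\le(1-\varepsilon)\frac\pi2 .$$

*Proof.* Take $V=14/\varepsilon$, $t=V^2$, and $\nu=1$. By (2.3), Lemma 4.1 applies to $f(x)=p(x/\sigma)$ with $B_0=e^V$, $B_1=\sqrt e$, and $B_2=1$. Since $2t\le400/\varepsilon^2$, the first assertion follows from (4.1). Furthermore,
$$\omega=1+\frac{4\sqrt e}{V(1-e^{-2V})}\le1+\frac7V=1+\frac\varepsilon2 .$$
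If $|h|\le(1-\varepsilon)\pi/2$, then $\omega|h|\le(1-\varepsilon/2)\pi/2$, and so
$$e^{-2B_1|h|}\cos(\omega|h|)\ge e^{-\pi\sqrt e}\sin\frac{\pi\varepsilon}4\ge\frac{\varepsilon}{\sqrt2\,e^{\pi\sqrt e}}\ge\frac\varepsilon{252}.$$
It remains to use (4.2) and to scale back from $f$ to $p$. $\square$

Case (S) has the following geometric consequence.

**COROLLARY 4.3.** *Let $p\neq0$ satisfy $-\Delta p=\lambda p$ on $\mathbb T^d$ with $\lambda>0$, and let $0<\varepsilon<1$. Then the points whose distance from the zero set of $p$ exceeds $(1-\varepsilon)\pi/(2\sqrt\lambda)$ carry at least the fraction $\frac14e^{-400/\varepsilon^2}$ of $\int|p|^2$.*

For $p(x)=\cos(2\pi k\cdot x)$, no point is farther than $\pi/(2\sqrt\lambda)$ from the zero set. Thus the constant $\pi/2$ is best possible.

## 5. The system $\sqrt WUp=y$

We return to knots $x_j$ with cells $\Omega_j$ and weights $w_j$.

**THEOREM 5.1.** *Let $\Gamma$ be $\sigma$-admissible, $2\le q<\infty$, and $0<\varepsilon<1$. If the cells have radius at most $\varrho$ and $\sigma\varrho\le(1-\varepsilon)\pi/2$, then every $p$ with frequencies in $\Gamma$ satisfies*
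$$\frac{\varepsilon}{252\,(4J)^{1/q}}\,\|p\|_q\le\Big(\sum_{j=1}^rw_j|p(x_j)|^q\Big)^{1/q}\le e^{\sigma\varrho}\,\|p\|_q .$$

*Proof.* Let $p_-(x)$ and $p_+(x)$ be the minimum and the maximum of $|p(x+h)|$ over $|h|\le\varrho$. Then
$$\|p_-\|_q\ge\frac{\varepsilon}{252\,(4J)^{1/q}}\,\|p\|_q,\qquad\|p_+\|_q\le e^{\sigma\varrho}\|p\|_q . \tag{5.1}$$
The first inequality follows by integrating $p_-^q$ over the set $E$ of Theorem 4.2. The second follows from (2.2) with $\tau=\sigma\varrho$ and Lemma 2.1 with $t=0$. For $x\in\Omega_j$ we have $p_-(x)\le|p(x_j)|\le p_+(x)$. Raise this to the power $q$, integrate over $\Omega_j$, and sum over $j$. $\square$

*Proof of Theorem 1.1.* The set $\Pi_M^d$ falls under case (B). By Theorem 5.1 with $q=2$,
$$\frac{\varepsilon}{504\sqrt J}\,\|p\|\le\|\sqrt WUp\|\le e^{\pi/2}\|p\|,$$
and $504\,e^{\pi/2}<2500$. The assertion on Voronoi weights follows from (1.1). $\square$

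Under the hypothesis of Theorem 1.1, let $y=\sqrt WUp\ne0$, let $\widetilde y\in\mathbb C^r$ be any perturbation of the data, and let $p+\widetilde p$ be the least squares solution for the right-hand side $y+\widetilde y$. Then
$$\frac{\|\widetilde p\|}{\|p\|}\le\frac{2500}{\varepsilon}\,e^{200/\varepsilon^2}\,\frac{\|\widetilde y\|}{\|y\|}.$$
In contrast to the setting of [6], neither $p$ nor the perturbation has to be random. Likewise, the condition number of the multilevel Toeplitz matrix $U^*WU$ is bounded in terms of $\varepsilon$. In exact arithmetic, the conjugate gradient method for the normal equations therefore reaches a given relative accuracy in a number of steps that is bounded independently of $d$, $M$, and $r$.

## 6. Bandlimited functions

Since the constants do not depend on the degree, we may let the period tend to infinity. Let $Q=\prod_\ell[-b_\ell,b_\ell]$ with $b_\ell>0$, put $\sigma=2\pi(b_1^2+\dots+b_d^2)^{1/2}$, and consider the functions
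$$F(x)=\int_Q\varphi(\xi)e^{2\pi i\xi\cdot x}\,d\xi,\qquad\varphi\in L^2(Q).$$

**THEOREM 6.1.** *Let $\{\Omega_j\}$ be a countable measurable partition of $\mathbb R^d$, let $w_j$ be the volume of $\Omega_j$, and suppose that $\Omega_j$ lies in the closed ball of radius $\varrho$ about $x_j$. If $0<\varepsilon<1$ and $\sigma\varrho\le(1-\varepsilon)\pi/2$, then all $F$ as above satisfy*
$$\frac{\varepsilon^2}{504^2J}\int_{\mathbb R^d}|F|^2\le\sum_jw_j|F(x_j)|^2\le e^{\pi}\int_{\mathbb R^d}|F|^2 .$$

*Proof.* Assume first that $\varphi$ is smooth with compact support in the interior of $Q$, so that $F$ is a Schwartz function. Put $F_L(x)=\sum_{k\in\mathbb Z^d}F(x+Lk)$. By Poisson's summation formula, $F_L(Lx)$ is a trigonometric polynomial that falls under case (B) with $M_\ell=Lb_\ell$. Apply (5.1) to it with $q=2$ and radius $\varrho/L$. After scaling, this gives (5.1) for $F_L$, with radius $\varrho$ and with the integrals taken over $[-L/2,L/2]^d$.

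On the $\varrho$-neighborhood of this cube, $F_L-F$ tends to zero uniformly, faster than every power of $1/L$. Letting $L\to\infty$, we obtain (5.1) for $F$ with integrals over $\mathbb R^d$. The assertion follows as in Theorem 5.1.

The functions $\varphi$ just considered are dense in $L^2(Q)$, and convergence of $\varphi$ in $L^2(Q)$ implies convergence of $F$ both uniformly and in $L^2(\mathbb R^d)$. The upper bound therefore extends to all $F$ by Fatou's lemma. The lower bound then extends by continuity. $\square$

In other words, the functions $\sqrt{w_j}\,e^{-2\pi ix_j\cdot\xi}$ form a frame for $L^2(Q)$ with bounds that depend only on $\varepsilon$. For boxes, dimension-free frame bounds thus hold with Beurling's constant $1/4$ in place of the constant $(\log2)/(2\pi)$ in [1, Theorem 1.2].

## 7. Limitations

Lemma 2.1 uses the shape of the frequency set. We have not been able to decide whether a dimension-free bound holds for all $\sigma\varrho<\pi/2$ when the frequencies fill a ball. The method does give the following result, which applies to every frequency set and extends the range in (1.2) from $\log2\approx0.69$ to $\pi/(2\sqrt2)\approx1.11$.

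**THEOREM 7.1.** *For each positive $\beta<\pi/(2\sqrt2)$ there is a finite constant $C(\beta)$, independent of $d$, with the following property. If $2\pi|k|\le\sigma$ for all $k\in\Gamma$, the cells have radius at most $\varrho$, and $\sigma\varrho\le\beta$, then $\kappa(\sqrt WU)\le C(\beta)$.*

*Proof.* Let $q=2$ and $f(x)=p(x/\sigma)\neq0$. All frequencies of $f$ satisfy $|\xi|\le1$, so integrating (2.1) gives $\|S_\tau f\|_2\le e^{\tau/2}\|f\|_2$. As in Theorem 5.1, it follows that $\|\sqrt WU\|\le e^\beta$.

Apply (2.2) at the point $x$, with $\tau=t$ and $z=y-x+ih$. Since $|z|^2=|y-x|^2+|h|^2$, we obtain $(N_Vf)^*\le e^{V^2/(2t)}S_tf$, and thus
$$[N_Vf]\le e^{t/2+V^2/(2t)}\|f\|_2 .$$
The case $V=0$ of this estimate can also be applied to $\partial_\ell f$ and $\Delta f$. This gives
$$[\,|\nabla f|\,]^2\le\sum_\ell[\partial_\ell f]^2\le e^t\sum_\ell\|\partial_\ell f\|_2^2\le e^t\|f\|_2^2,\qquad[\Delta f]\le e^{t/2}\|f\|_2 .$$
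As $\|f\|_2\le[f]$, Lemma 4.1 applies with $B_0=e^{t/2+V^2/(2t)}$ and $B_1=B_2=e^{t/2}$. Choose $t=\sqrt2\,V$ and $\nu=\sqrt2$. Then
$$\omega=\sqrt2+\frac{2e^{\sqrt2V}}{V\sinh(\sqrt2V)}\longrightarrow\sqrt2\qquad(V\to\infty).$$
Fix $V$, depending only on $\beta$, such that $\omega\beta<\pi/2$. From (4.1) and (4.2) we conclude that
$$\|\sqrt WUp\|\ge\|p_-\|_2\ge\tfrac12\,e^{-B_2t-2B_1\beta}\cos(\omega\beta)\,\|p\| .\qquad\square$$

There are two further restrictions. The assumption $q\ge2$ enters both Lemma 2.1 and Lemma 4.1, and we make no claim for $q<2$. Moreover, the constants are large, and (1.2) is the better estimate when $\sigma\varrho$ is well below $\log 2$. The next section shows that a bound in Theorem 1.1 must grow at least like $1/\varepsilon$. The true order of the best dimension-free bound as $\varepsilon\to0$ remains open.

## 8. Example

The critical value is attained by a plane wave, as in [4] and [10, Proposition 1]. We record what this means for the condition number.

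**PROPOSITION 8.1.** *Let $d,M\ge1$ and $\Gamma=\Pi_M^d$. If $0<\beta\le\pi/2$ and $\gamma>2\beta/\pi$, then there is a finite set of knots with $2dM\delta\le\gamma$ such that $\kappa(\sqrt WU)\ge\tan\beta$ for all nonnegative weights that are not all zero. For $\beta=\pi/2$, the matrix $U$ has a nontrivial kernel.*

*Proof.* Let $\mathbf 1=(1,\dots,1)$ and $\theta(x)=2\pi M\,\mathbf 1\cdot x$, and put
$$Z=\{x\in\mathbb T^d:\ |\cos\theta(x)|\le\cos\beta\}.$$
Each point can be moved into $Z$ by a shift along $\mathbf 1$ that changes $\theta$ by at most $\beta$. The maximum norm of this shift is at most $\beta/(2\pi dM)$. Hence a sufficiently dense finite subset of $Z$ satisfies $2dM\delta\le\gamma$.

The polynomials $\cos\theta$ and $\sin\theta$ have frequencies in $\Pi_M^d$ and have the same norm. At all knots, $|\cos\theta|\le\cos\beta$ and $|\sin\theta|\ge\sin\beta$. Comparing their images under $\sqrt WU$ gives the assertion. $\square$

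Consequently, the condition number with Voronoi weights is bounded over all $d$, all $M$, and all knot sets with $2dM\delta\le\gamma$ if and only if $\gamma<1$. For $\gamma>1$ the system may be singular. The linogram grid in [6, Section 10] is taken with $d=2$ and $\delta=1/(4M)$, which is exactly the critical value $2dM\delta=1$. A worst-case bound for that grid must therefore use more than its mesh norm, whereas refinement by any fixed factor brings it under Theorem 1.1.

## References

[1] B. Adcock, M. Gataric, and A. C. Hansen, *Weighted frames of exponentials and stable recovery of multidimensional functions from nonuniform Fourier samples*, Appl. Comput. Harmon. Anal., 42 (2017), pp. 508–535. Numbering as in arXiv:1405.3111.

[2] B. Adcock, M. Gataric, and J. L. Romero, *Computing reconstructions from nonuniform Fourier samples: Universality of stability barriers and stable sampling rates*, Appl. Comput. Harmon. Anal., 46 (2019), pp. 226–249. Numbering as in arXiv:1606.07698.

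[3] R. F. Bass and K. Gröchenig, *Random sampling of multivariate trigonometric polynomials*, SIAM J. Math. Anal., 36 (2004), pp. 773–795.

[4] A. Beurling, *Local harmonic analysis with some applications to differential operators*, in The Collected Works of Arne Beurling, Vol. 2, Birkhäuser, Boston, 1989.

[5] R. P. Boas, *Entire Functions*, Academic Press, New York, 1954.

[6] A. Böttcher and D. Potts, *Probability against condition number and sampling of multivariate trigonometric random polynomials*, Electron. Trans. Numer. Anal., 26 (2007), pp. 178–189.

[7] X. Cabré, *Nondivergent elliptic equations on manifolds with nonnegative curvature*, Comm. Pure Appl. Math., 50 (1997), pp. 623–665.

[8] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[9] K. Gröchenig, *Reconstruction algorithms in irregular sampling*, Math. Comp., 59 (1992), pp. 181–194.

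[10] A. Olevskii and A. Ulanovskii, *On Beurling's sampling theorem in $\mathbb R^n$*, arXiv:1106.0576, 2011.

[11] O. Savin, *Small perturbation solutions for elliptic equations*, Comm. Partial Differential Equations, 32 (2007), pp. 557–578.

[12] A. Zygmund, *Trigonometric Series*, Vol. II, 2nd ed., Cambridge University Press, Cambridge, 1959.
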